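\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf Efficiency of Logistic Regression Relative to Maximum Approximate Bernstein Likelihood Estimation When the Slope Is Large}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The slope $\theta$ of a two-sample density ratio model can be estimated by logistic regression, or by maximum likelihood with a Bernstein polynomial of degree $m$ as baseline density. For baselines whose mixing proportions are of comparable size, we find the asymptotic variance of the second estimator as $\theta\to\infty$, with exact constants and for every growth rate of $m$. Logistic regression is fully efficient if and only if $m\gg\sqrt{\theta\log\theta}$. At this threshold its efficiency follows a universal curve given by complete elliptic integrals. Below the threshold the variance has infinitely many phase transitions, at $\theta=m^{2+1/j}$, and it equals the variance for a known baseline if and only if $m\ll\theta^{1/3}$. For degrees up to $0.7\log n$ the estimator is proved to be asymptotically normal however large the slope is, even if the two samples are completely separated.
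\end{abstract}

\section{Introduction}\label{sect: intro}
Logistic regression is the standard analysis of case-control data. If the densities $f_0$ of the controls and $f_1$ of the cases satisfy the density ratio model
\begin{equation}\label{eq: model}
f_1(x)=f_0(x)\exp(\alpha_0-\theta x),\qquad 0\le x\le1,
\end{equation}
then it gives the maximum empirical likelihood estimator $\tilde\theta$ of the slope \citep{PP79,QZ97}. This estimator is efficient when nothing is known about the baseline $f_0$ \citep{BRW00}. Replacing $x$ by $1-x$ if necessary, we take $\theta>0$.

Extending his one-sample method \citep{Guan16}, \cite{Guan21} modelled $f_0$ by a Bernstein polynomial of degree $m$ and obtained the maximum approximate Bernstein likelihood estimator (MABLE) $\hat\theta$. He observed in simulations that the advantage of $\hat\theta$ over $\tilde\theta$ increases with the slope. His asymptotic theorem is a rate bound at a fixed slope and does not compare the two estimators. At a fixed slope the first-order advantage must in fact disappear as $m\to\infty$, because polynomials are dense. So the slope and the degree compete. How large must the slope be, relative to the degree, for the Bernstein model to beat logistic regression, and how much is then gained?

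The classical comparison of this kind is that of \cite{Efron75}, who showed that logistic regression loses efficiency against normal discriminant analysis as the populations move apart; see also \cite{ONeill80} and \cite{RV91}. There the competitor is one fixed parametric family. \cite{ZC23} showed that at a fixed slope empirical likelihood does as well as if $f_0$ were known, provided that the controls far outnumber the cases. For large coefficients under prospective sampling from a Gaussian design, see \cite{CM26}. We know of no earlier result in which the separation of the populations and the dimension of the baseline model grow together.

We answer the question for all growth rates of $m$, for baselines whose mixing proportions are of comparable size. For large $\theta$, logistic regression in effect uses only the controls in the window $[0,\theta^{-1}\log\theta]$. The Bernstein model widens this window by an explicit factor $b(\kappa)>1$, where
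\begin{equation}\label{eq: kappa}
\kappa=\frac{m^2}{\theta\log\theta},
\end{equation}
and the relative efficiency of logistic regression is $b(\kappa)^{-3}$. This curve depends neither on the baseline nor on the ratio of the sample sizes. When $\theta$ exceeds $m^{2+\epsilon}$ the curve gives way to a staircase: the cases determine the $j$th derivative of $f_0$ at zero better than the controls do when $\theta\ll m^{2+1/j}$, and each derivative with $j\ge2$ contributes one step.

The proof of the efficiency curve uses the method of weighted polynomials and logarithmic potentials \citep{ST97}. Its limit $\kappa\to0$ corresponds to the incomplete polynomials of \cite{Lorentz77}. Elliptic integrals are familiar in equilibrium problems on two intervals; \cite{FW12} and \cite{KM26} solve such problems for other external fields.

Section \ref{sect: method} introduces the estimators, their information numbers and the function $b$, which is tabulated in Section \ref{sect: numerical}. The theorems are stated in Section \ref{sect: large}, and their scope is discussed in Section \ref{sect: conclusion}. All proofs are in the Appendix.

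\section{Methodology}\label{sect: method}
\subsection{The Estimators and Their Information}
Let $x_{i1},\ldots,x_{in_i}$, $i=0,1$, be independent samples from $f_i$, and put $n=n_0+n_1$ and $\rho_i=n_i/n$. Let $\mathbb S_m$ be the set of probability vectors $\bm p=(p_0,\ldots,p_m)$, $m\ge1$, and
$$f_m(x;\bm p)=\sum_{j=0}^mp_j\beta_{mj}(x),\qquad \beta_{mj}(x)=(m+1)\binom mjx^j(1-x)^{m-j}.$$
A MABLE $(\hat\theta,\hat{\bm p})$ is any maximizer over $\mathbb R\times\mathbb S_m$ of
$$\ell_m(t,\bm p)=\sum_{j=1}^{n_0}\log f_m(x_{0j};\bm p)+\sum_{j=1}^{n_1}\log\frac{f_m(x_{1j};\bm p)e^{-tx_{1j}}}{\int_0^1f_m(x;\bm p)e^{-tx}dx}.$$
This is the estimator of \cite{Guan21}, with the intercept eliminated by the normalizing constraint. We denote the fitted densities by $\hat f_0$ and $\hat f_1$.

Let $\Pi_m$ be the space of real polynomials of degree at most $m$, and let $\var_i$ and $\cov_i$ refer to $f_i$. If $f_0=f_m(\cdot\,;\bm p)$ with all $p_j>0$, then projecting out the scores of $\bm p$ leaves the information
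\begin{equation}\label{eq: Im}
I_m=\min_{q\in\Pi_m}\big\{\rho_0\var_0(q/f_0)+\rho_1\var_1(x-q/f_0)\big\}
\end{equation}
for $\theta$. Theorem \ref{thm: clt} below confirms that $V_m=1/I_m$ is the asymptotic variance of $\sqrt n(\hat\theta-\theta)$. If $q/f_0$ is replaced by an arbitrary function, pointwise minimization gives
\begin{equation}\label{eq: Ilogit}
\tilde I=\min_{c\in\mathbb R}\int_0^1(x-c)^2\frac{\rho_0f_0\,\rho_1f_1}{\rho_0f_0+\rho_1f_1}\,dx.
\end{equation}
Its inverse $\tilde V$ is the usual asymptotic variance of $\sqrt n(\tilde\theta-\theta)$ at fixed $(\theta,f_0)$ \citep{PP79,QZ97}. If $f_0$ is known, the variance is $V^\circ=1/(\rho_1\var_1x)$. Thus $V^\circ\le V_m\le\tilde V$, and $V_m/\tilde V$ is the Pitman efficiency of logistic regression relative to the MABLE.

\subsection{The Efficiency Curve}
For $0<k<1$ let $k'=(1-k^2)^{1/2}$ and
$$K=\int_0^{\pi/2}(1-k^2\sin^2\phi)^{-1/2}d\phi,\qquad E=\int_0^{\pi/2}(1-k^2\sin^2\phi)^{1/2}d\phi,$$
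and let $K'$ and $E'$ be the same integrals with $k'$ in place of $k$. Define $b(\kappa)$ parametrically by
\begin{equation}\label{eq: curve}
D=\frac2\pi\big\{k^2KK'-E'(K-E)\big\},\qquad \kappa=\frac{(K-E)^2}{\pi^2D},\qquad b=\frac1D.
\end{equation}
We write $u\sim v$ if $u/v\to1$, $u\ll v$ if $u/v\to0$, and $u\asymp v$ if $u/v$ stays between two positive constants.

\begin{proposition}\label{prop: curve}
Equations (\ref{eq: curve}) define a continuous, strictly decreasing map $b$ of $(0,\infty)$ onto $(1,\infty)$. Moreover,
$$b(\kappa)\sim\frac1{4\kappa\log^2\kappa}\quad(\kappa\to0),\qquad 1-b(\kappa)^{-3}\sim24\,e^{-2-2\pi\sqrt\kappa}\quad(\kappa\to\infty).$$
\end{proposition}

\section{Numerical Illustration}\label{sect: numerical}
Table \ref{tbl: curve} is computed from (\ref{eq: curve}); it shows limits, not simulation results. Almost the whole transition takes place while $m/\sqrt{\theta\log\theta}$ increases from $0.05$ to $1$. When this ratio is $0.2$, logistic regression needs about $3.4$ times as many observations as the MABLE.

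\begin{table}[h]
\caption{The limiting relative efficiency of logistic regression.}\label{tbl: curve}
\begin{center}
\begin{tabular}{lcccccc}
\hline\hline
$k^2$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9 & 0.99\\ \hline
$m/\sqrt{\theta\log\theta}$ & 0.057 & 0.125 & 0.197 & 0.293 & 0.482 & 0.855\\
window factor $b$ & 4.826 & 2.141 & 1.512 & 1.223 & 1.057 & 1.005\\
efficiency $b^{-3}$ & 0.009 & 0.102 & 0.289 & 0.547 & 0.847 & 0.985\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

\section{Large Sample Properties}\label{sect: large}
Limits are taken along arbitrary sequences $(\theta,m,\bm p,\rho_0)$ which satisfy the following assumptions with a fixed constant $A$. The results are therefore uniform in $\bm p$ and $\rho_0$.

\begin{assump}\label{A1}
Model (\ref{eq: model}) holds with $\theta\ge1$ and $f_0=f_m(\cdot\,;\bm p)$, where $A^{-1}\le(m+1)p_j\le A$ for all $j$.
\end{assump}
\begin{assump}\label{A2}
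$\min(\rho_0,\rho_1)\ge A^{-1}$.
\end{assump}

For example, let $f$ be any density with $A^{-1}\le f\le A$. Its Bernstein approximation, in which $p_j$ is the mass of $[j/(m+1),(j+1)/(m+1)]$ under $f$, is an admissible baseline for every $m$.

The first theorem shows that $V_m$ governs the estimator without any upper bound on the slope.

\begin{theorem}\label{thm: clt}
Under Assumptions \ref{A1} and \ref{A2}, if $n\to\infty$ and $m\le0.7\log n$, then
$$\sqrt{n/V_m}\,(\hat\theta-\theta)\to N(0,1)\quad\text{in distribution}.$$
\end{theorem}

The next two theorems evaluate $V_m$. They do not involve $n$.

\begin{theorem}\label{thm: curve}
Under Assumptions \ref{A1} and \ref{A2}, let $\theta\to\infty$ with $\liminf(\log m/\log\theta)\ge1/2$. Then, with $\kappa$ as in (\ref{eq: kappa}),
$$V_m/\tilde V\sim b(\kappa)^{-3}.$$
If also $m\ll\theta/\log\theta$, then
$$V_m\sim\frac{12}{\rho_0f_0(0)}\left\{\frac{\theta}{b(\kappa)\log\theta}\right\}^3.$$
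\end{theorem}

Here $\kappa$ may tend to zero or to infinity. For the remaining degrees put
$$v_j=\frac{12}{\{j(j+1)(j+2)\}^2},\qquad\text{so that}\qquad(v_1,v_2,v_3,v_4)=\Big(\frac13,\frac1{48},\frac1{300},\frac1{1200}\Big).$$

\begin{theorem}\label{thm: stairs}
Under Assumptions \ref{A1} and \ref{A2}, let $\theta\to\infty$.
\begin{itemize}
\item[(a)] If $\theta\gg m^{5/2}$, then
$$V_m\sim\frac{\theta^2}{\rho_1}+\frac{v_1m^6}{\rho_0f_0(0)}.$$
\item[(b)] If $m^{2+1/(j+1)}\ll\theta\ll m^{2+1/(j-1)}$ for a fixed integer $j\ge2$, then
$$V_m\sim\frac{m^6}{\rho_0f_0(0)}\,\frac{v_j+\lambda_jv_{j-1}}{1+\lambda_j},\qquad
\lambda_j=(2j+1)\frac{\rho_0f_0(0)}{\rho_1}\left\{j!\binom{2j}{j-2}\frac{\theta^j}{m^{2j+1}}\right\}^2.$$
\end{itemize}
In particular, $V_m\sim v_jm^6/\{\rho_0f_0(0)\}$ whenever $m^{2+1/(j+1)}\ll\theta\ll m^{2+1/j}$, $j\ge1$.
\end{theorem}

Every sequence with $\theta\to\infty$ has a subsequence along which $\log m/\log\theta$ converges in $[0,\infty]$, and Theorem \ref{thm: curve} or \ref{thm: stairs} applies to it. This gives the following characterization.

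\begin{corollary}\label{cor}
Under Assumptions \ref{A1} and \ref{A2}, as $\theta\to\infty$,
\begin{itemize}
\item[(i)] $V_m/\tilde V\to1$ if and only if $m\gg\sqrt{\theta\log\theta}$;
\item[(ii)] $V_m/\tilde V\to0$ if and only if $m\ll\sqrt{\theta\log\theta}$;
\item[(iii)] $V_m/V^\circ\to1$ if and only if $m\ll\theta^{1/3}$.
\end{itemize}
\end{corollary}

\begin{rem}
Suppose that $\theta\gg n\log n$. The largest case observation is $O_p(\theta^{-1}\log n)$ and the smallest control observation is of exact order $1/n$. With probability tending to one the samples are then completely separated, and $\tilde\theta$ does not exist \citep{AA84}. Theorems \ref{thm: clt} and \ref{thm: stairs}(a) still give $\sqrt{n_1}(\hat\theta/\theta-1)\to N(0,1)$ for $m\le0.7\log n$.
\end{rem}

\section{Concluding Remark}\label{sect: conclusion}
The tendency observed by \cite{Guan21} is a first-order effect. At a fixed degree the variance ratio $\tilde V/V_m$ grows like $\theta/\log^3\theta$, and it remains unbounded until the degree reaches the order $\sqrt{\theta\log\theta}$.

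As in Efron's comparison, the gain is computed under a correctly specified baseline model. Our assumptions do not cover a degree chosen from the data, or baselines which nearly vanish at an end point. Both occur in Guan's simulations, so we do not claim to reproduce his tables. The bound $m\le0.7\log n$ in Theorem \ref{thm: clt} keeps the constraints $\hat p_j\ge0$ inactive. For larger degrees $V_m/n$ is still the Cram\'er--Rao bound, but we have not determined the law of $\hat\theta$.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Preliminaries}
The letter $C$ denotes constants which may change from line to line, $\|\cdot\|_r$ is the norm of $L^r[0,1]$, and $L=\log\theta$. Assumption \ref{A1} implies, uniformly on $[0,1]$,
\begin{equation}\label{eq: basic}
A^{-1}\le f_0\le A,\qquad |f_0^{(l)}|\le A(2m)^l,\qquad f_1(x)\asymp\theta e^{-\theta x}.
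\end{equation}
The orthonormal Legendre polynomials on $[0,1]$ satisfy $|\mathcal P_s|\le\sqrt{2s+1}$ and
\begin{equation}\label{eq: legendre}
\frac{\mathcal P_s(x)}{\sqrt{2s+1}}=\sum_{j=0}^s(-1)^j\binom sj^2x^j(1-x)^{s-j}=\sum_{l=0}^s\frac{(s+l)!}{(s-l)!}\frac{(-x)^l}{(l!)^2}.
\end{equation}
Expansion in this basis and Markov's inequality give, for $q\in\Pi_m$ and $l\ge0$,
\begin{equation}\label{eq: markov}
\|q^{(l)}\|_\infty\le(2m^2)^l(m+1)\|q\|_2,\qquad\|q\|_\infty\le(m+1)^2\|q\|_1.
\end{equation}
The Fej\'er polynomial $\chi_\nu\in\Pi_{\nu-1}$ is defined by $\chi_\nu(\sin^2\phi)=\{\sin(\nu\phi)/(\nu\sin\phi)\}^2$. It satisfies
\begin{equation}\label{eq: fejer}
\chi_\nu(0)=1,\qquad0\le\chi_\nu(x)\le\min\{1,(\nu^2x)^{-1}\},\qquad\chi_\nu\ge4/\pi^2\ \text{ on }[0,\nu^{-2}].
\end{equation}
The following lemma is a version of the degree reduction of \cite{NR76}.

\begin{lemma}\label{lem: reduce}
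Let $g(x)=\sum_{j=0}^Ng_j\binom Njx^j(1-x)^{N-j}$ with $|g_j|\le A$. Some polynomial of degree at most $\sqrt{10N\log N}$ is within $2AN^{-4}$ of $g$ on $[0,1]$.
\end{lemma}
\begin{proof}
Write $g(\sin^2\zeta)=\sum_{|l|\le N}c_le^{2\ii l\zeta}$. If $\im\zeta=y$, this has modulus at most $A(|\sin\zeta|^2+|\cos\zeta|^2)^N=A\cosh^N(2y)\le Ae^{2Ny^2}$. Computing $c_l$ on the line $y=-l/(2N)$ gives $|c_l|\le Ae^{-l^2/(2N)}$. Drop the terms with $l^2>10N\log N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop: curve}}
The standard differentiation formulas for $K$ and $E$ give
$$\frac{d(K-E)}{d(k^2)}=\frac{E}{2k'^2},\qquad\frac{dD}{d(k^2)}=\frac{2E(K'-E')}{\pi k'^2},\qquad
\frac{d\log\kappa}{d(k^2)}=\frac{2EK'(E-k'^2K)}{\pi k'^2D(K-E)}.$$
As $k\to0$ we have $K-E\sim\pi k^2/4$, $K'=\log(4/k)+o(1)$ and $E'\to1$. Hence $D\sim k^2\log(1/k)$ and $\kappa\sim k^2/\{16\log(1/k)\}$, which yields the first asymptotic formula. Since $K'>E'$ and $E>k'^2K$, both $D$ and $\kappa$ are positive and strictly increasing. As $k\to1$ we have $k^2K'-E'=O(k'^2)$, so $D\to1$, and the derivative of $D$ tends to $1/2$. Thus $1-D\sim k'^2/2$ and $\pi\sqrt\kappa=\log(4/k')-1+o(1)$. This yields the second formula. \qed

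\subsection{Proof of Theorem \ref{thm: clt}}
Write $O^*(a_n)$ for $O_p(a_n\log^Cn)$. Let $F_i$, $\hat F_i$ and $\mathbb F_i$ denote integration with respect to $f_i$, $\hat f_i$ and the empirical distribution of sample $i$.

\paragraph{Step 1: the range of $\hat\theta$.}
Let $g_{jt}$ be the density proportional to $\beta_{mj}(x)e^{-tx}$, and let $\mu_j(t)$ be its mean. Each case density with slope $t$ is a mixture of the $g_{jt}$. These tend to zero on $(0,1)$ as $|t|\to\infty$, so a MABLE exists almost surely. Stationarity in $t$ says that $\hat f_1$ has mean $\bar x_1$.

For $t>0$ the ratio of $g_{jt}$ to the gamma density with shape $m+1$ and rate $t$ is nonincreasing, so $\mu_j(t)\le(m+1)/t$. By symmetry $1-\mu_j(t)\le(m+1)/|t|$ for $t<0$. Integrating the derivative of $x(1-x)g_{jt}$ gives
$$j+1=\int\{(m+2)x+tx(1-x)\}g_{jt}\,dx,$$
so $\mu_j(t)\ge1/(m+2+|t|)$. By (\ref{eq: basic}), with probability tending to one, $1/(C\theta)\le\bar x_1\le\min(C/\theta,1-1/C)$, and then
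$$-Cm\le\hat\theta\le Cm\theta,\qquad m+2+|\hat\theta|\ge\theta/C.$$
If $\theta/m$ exceeds a large constant, these inequalities force $\hat\theta\ge\theta/(2C)$. Otherwise we use $\mu_j\le1$. In both cases $\hat\theta$ lies in a nonrandom interval $T$ of length $O(m\theta)$ on which $\max_j\mu_j(t)\le Cm/\theta$.

\paragraph{Step 2: a preliminary rate.}
We use the usual bracketing argument; see \cite{Ghosal01} for Bernstein mixtures. On $T$ we have $\partial\log g_{jt}(x)/\partial t=\mu_j(t)-x\le Cm/\theta$. Round $\hat\theta$ down to a grid in $T$ of mesh $\theta/(mn)$. Round the mixing weights of $\hat f_0$ and of $\hat f_1$ up to multiples of $1/\{n(m+1)\}$ and renormalize them. This produces densities $(g_0,g_1)$, from a nonrandom set of at most $\exp(Cm\log n)$ pairs, with $\hat f_i\le(1+C/n)g_i$. In particular $\|\hat f_i-g_i\|_1=O(1/n)$.

The likelihood ratio of $(g_0,g_1)$ to $(f_0,f_1)$ is at least $e^{-C}$. For a fixed pair, Markov's inequality applied to the square root of the ratio bounds the probability of this event by $C\exp(-\sum_in_i\|g_i-f_i\|_1^2/8)$. A union bound gives $\|\hat f_i-f_i\|_1=O^*(n^{-1/2})$. By (\ref{eq: markov}), the function $w=\hat f_0/f_0-1$ satisfies $\|w\|_\infty=O^*(n^{-1/2})$.

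By (\ref{eq: legendre}), the coefficients of $\mathcal P_s$ in the basis $\binom sjx^j(1-x)^{s-j}$ are at most $2^s\sqrt{2s+1}$ in modulus. Raising the degree of the basis replaces coefficients by convex combinations. Hence $|\hat p_j-p_j|\le2^m\|\hat f_0-f_0\|_2$. Since $2^m\le n^{0.49}$, all $\hat p_j$ are positive with probability tending to one.

Let $\mu(t)$ be the mean of the density proportional to $f_0(x)e^{-tx}$. Then
$$\mu(\hat\theta)=\bar x_1\{1+O(\|w\|_\infty)\}=\mu(\theta)\{1+O^*(n^{-1/2})\}.$$
The function $\mu$ is decreasing, $\mu(\theta)\asymp1/\theta$, and $-\mu'\asymp\theta^{-2}$ on $[\theta/2,2\theta]$. Therefore $\delta=\hat\theta-\theta=O^*(\theta n^{-1/2})$.

\paragraph{Step 3: linearization.}
Let $q$ attain (\ref{eq: Im}). Adding a multiple of $f_0$, we may assume $\int q=0$. Put $u=q/f_0$, $\hat u=q/\hat f_0$ and $\psi_i=u-ix$. Since $\rho_0\int q^2/f_0\le I_m$, we have $\|u\|_\infty\le Cm\sqrt{I_m}$. Also
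$$1/\theta\le C(\var_1x)^{1/2}\le C\{(\var_1\psi_1)^{1/2}+\|u\|_\infty\}\le Cm\sqrt{I_m}.$$
Thus
\begin{equation}\label{eq: psi}
|\psi_i(x)|\le Cm\sqrt{I_m}\,(1+i\theta x).
\end{equation}
Because $\hat{\bm p}$ is an interior point, we can differentiate $\ell_m$ along $(\hat\theta+\epsilon,\hat f_0+\epsilon q)$ to get
$$\sum_i\rho_i(\mathbb F_i-\hat F_i)(\hat u-ix)=0.$$
Now $\hat u-u=-uw+O(|u|w^2)$. Expanding $\hat f_0-f_0$ in $\mathcal P_0,\ldots,\mathcal P_m$ and using the Cauchy--Schwarz inequality, we obtain
$$|(\mathbb F_i-F_i)(uw)|\le\|\hat f_0-f_0\|_2\Big[\sum_{s=0}^m\{(\mathbb F_i-F_i)(u\mathcal P_s/f_0)\}^2\Big]^{1/2}=O^*(\sqrt{I_m}/n).$$
By Step 2 the same bound holds for $(\hat F_i-F_i)(uw)$. Hence
\begin{equation}\label{eq: score}
\sum_i\rho_i(\mathbb F_i-F_i)\psi_i=\sum_i\rho_i(\hat F_i-F_i)\psi_i+O^*(\sqrt{I_m}/n).
\end{equation}
The ratio $\hat f_i/f_i$ is proportional to $(1+w)e^{-i\delta x}$, $i=0,1$, and $\theta x$ has uniformly exponential tails under $f_1$. By (\ref{eq: psi}),
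$$(\hat F_i-F_i)\psi_i=\cov_i(\psi_i,w-i\delta x)+O^*(\sqrt{I_m}/n).$$
The normal equations of (\ref{eq: Im}) give $\sum_i\rho_i\cov_i(\psi_i,w)=0$ and $-\rho_1\cov_1(\psi_1,x)=I_m$. So the right side of (\ref{eq: score}) is $\delta I_m+O^*(\sqrt{I_m}/n)$. The left side is a centered sum of independent terms with variance $I_m/n$. By (\ref{eq: psi}) its Lyapunov ratio is $O(m^3/\sqrt n)$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm: curve}}
We first solve an extremal problem for subharmonic functions lying below $\min(0,y-1)$ on the positive axis.

\begin{lemma}\label{lem: potential}
Let $k$, $\kappa$ and $b$ be related by (\ref{eq: curve}), and put $a=k^2b$. Then $a<1<b$, and there is a continuous subharmonic function $U=U_\kappa$ on $\mathbb C$, harmonic off $[0,a]\cup[b,\infty)$, such that:
\begin{itemize}
\item[(i)] $w\mapsto U(w^2)$ is Lipschitz on $\mathbb C$ and equals $4\sqrt\kappa\,|\im w|+O(1)$;
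\item[(ii)] $U(y)\le\min(0,y-1)$ for $y\ge0$, with equality on $[0,a]\cup[b,\infty)$;
\item[(iii)] $U(y)\le-\frac4{15}\epsilon^{5/2}\sqrt{\kappa b}$ if $0\le y\le(1-\epsilon)b$ and $0<\epsilon\le1-k^2$.
\end{itemize}
\end{lemma}
\begin{proof}
On the closed upper half-plane let $R(z)=\sqrt z\sqrt{z-a}\sqrt{z-b}$, with principal roots. The substitutions $y=b/\sin^2\phi$ on $(b,\infty)$ and $y=b(1-k'^2\sin^2\phi)$ on $(a,b)$ give
$$\int_b^\infty\frac{dy}{|R|}=\frac{2K}{\sqrt b},\qquad\int_b^\infty\frac{dy}{y|R|}=\frac{2(K-E)}{a\sqrt b},$$
$$\int_a^b\frac{dy}{|R|}=\frac{2K'}{\sqrt b},\qquad\int_a^b\frac{dy}{y|R|}=\frac{2E'}{a\sqrt b},\qquad\int_a^b\frac{y\,dy}{|R|}=2\sqrt b\,E'.$$
Put $\gamma=aK/(K-E)$ and $\omega(y)=\sqrt\kappa\,(\gamma-y)/\{y|R(y)|\}$. Then $\int_b^\infty\omega=0$, which implies $\gamma>b$. By Legendre's relation $KE'+K'E-KK'=\pi/2$ and (\ref{eq: curve}),
$$\int_a^b\omega\,dy=\frac{\pi\sqrt{\kappa/b}}{K-E}=1,\qquad\int_a^by\,\omega\,dy=\frac{\pi D\sqrt{\kappa b}}{K-E}=1.$$
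So $\omega$ is a probability density on $(a,b)$ with mean one, and $a<1<b$.

Define $\Phi$ on the upper half-plane by
$$\Phi''(z)=\ii\sqrt\kappa\,\frac{z-\gamma}{zR(z)},\qquad\Phi(b)=\Phi'(b)=0,$$
and set $U(z)=U(\bar z)=\re\Phi(z)$. The boundary value of $\Phi''$ is real on $(-\infty,0)$. It equals $\ii\omega$ on $(0,a)$, $-\omega$ on $(a,b)$ and $-\ii\omega$ on $(b,\infty)$. The function $\Phi'$ is continuous up to the boundary except at zero, where it is $O(|z|^{-1/2})$. Since $\int_b^\infty\omega=0$, at infinity $\Phi'(z)=-2\ii\sqrt\kappa\,z^{-1/2}+O(|z|^{-3/2})$. This proves continuity and (i).

The Laplacian of $U$ is the measure $2\sigma(y)\,dy$ on the real axis, where $\sigma=-\im\Phi'$. We have $\sigma=0$ on $[a,b]$. Also $\sigma=0$ on $(-\infty,0)$, because $\Phi'(\infty)=0$. On $(0,a)$ we have $\sigma(y)=\int_y^a\omega>0$. On $(b,\infty)$ we have $\sigma(y)=\int_b^y\omega>0$, because $\omega$ changes sign once, from positive to negative, and has integral zero. Thus $U$ is subharmonic, and harmonic where stated.

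Finally, $U(y)=-\int_a^b(t-y)_+\,\omega(t)\,dt$ for $y\ge0$. Jensen's inequality gives (ii), and the bound $\omega(t)\ge\sqrt\kappa\,b^{-2}\sqrt{b-t}$ on $(a,b)$ gives (iii).
\end{proof}

For $0<t\le1$ define
$$M(t)=\rho_0\min_c\int_0^t(x-c)^2f_0(x)\,dx.$$
The minimizing $c$ lies in $[0,t]$. By (\ref{eq: basic}), $M(t)\asymp t^3$ and $M(t)\le M((1+\epsilon)t)\le(1+C\epsilon)M(t)$ for $0<\epsilon<1$. Also $M(t)\sim\rho_0f_0(0)t^3/12$ if $mt\to0$.

\paragraph{Step 1: logistic regression and a reduction.}
We have $\rho_1f_1/(\rho_0f_0)\asymp e^{L-\theta x}$. So the weight in (\ref{eq: Ilogit}) is $\rho_0f_0\{1-o(1)\}$ on $[0,(1-\epsilon)L/\theta]$, and it is at most $\min(\rho_0f_0,Ce^{L-\theta x})$ everywhere. Hence
$$\{1-o(1)\}M((1-\epsilon)L/\theta)\le\tilde I\le M((1+\epsilon)L/\theta)+o(L^3/\theta^3).$$
Therefore, whatever the degree,
\begin{equation}\label{eq: logit}
\tilde I\sim M(L/\theta)\asymp(L/\theta)^3\qquad(\theta\to\infty).
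\end{equation}
Put
$$h=b(\kappa)L/\theta,\qquad J=m\sqrt h=L\sqrt{\kappa b(\kappa)}.$$
Passing to subsequences, we may assume $\kappa\to\kappa_0\in[0,\infty]$. If $\kappa_0=\infty$, then $h\sim L/\theta$. If $\kappa_0<\infty$, then $\kappa=\theta^{o(1)}$ by hypothesis, and Proposition \ref{prop: curve} gives
\begin{equation}\label{eq: scales}
m=\theta^{1/2+o(1)},\qquad h=\theta^{-1+o(1)},\qquad J\to\infty,\qquad J=O(L).
\end{equation}
In particular $mh\to0$ in this case. In both cases the theorem follows from (\ref{eq: logit}) once we prove
\begin{equation}\label{eq: goal}
I_m\sim M(h).
\end{equation}
Steps 2--5 treat $\kappa_0<\infty$.

\paragraph{Step 2: an entire function which is small on the cases.}
Fix $0<\eta<1/4$. Constants may now depend on $\eta$ and $\kappa_0$. We construct a number $H\ge h$ with $\theta H\ge(1+\eta)L$ and $\lim_{\eta\to0}\limsup H/h=1$, and an entire function $G$ of exponential type at most $\{1+o(1)\}m\sqrt H/(1+\eta)$, such that $G(1)=1$ and, for real $w$,
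\begin{equation}\label{eq: G}
|G(w)|\le J^C(1+|w|)^3,\qquad|G(w)|^4\le\theta^{-1-\eta+o(1)}e^{\theta Hw^2}\ \text{ if }|w|\le1.
\end{equation}

Suppose first that $\kappa_0>0$, so that $J\asymp L$. We use Theorem 4.4.2 of \cite{Hormander90}: if $\varphi$ is subharmonic on $\mathbb C$, then $\partial\psi/\partial\bar\zeta=g$ has a solution with
$$\int_{\mathbb C}|\psi|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-\varphi}$$
whenever the right side is finite. Let $\varphi$ also be Lipschitz with $\varphi(0)=0$. Take $g=\zeta^{-1}\partial\xi/\partial\bar\zeta$, where $\xi$ is a fixed smooth function with compact support which equals one near zero. Then $\xi-\zeta\psi$ is entire and equals one at zero. By the mean value inequality on unit discs, its squared modulus is at most $C(1+|\zeta|)^6e^{\varphi(\zeta)}$, where $C$ depends only on the Lipschitz constant.

Put $L'=(1+\eta)L$, $\kappa'=\kappa_0/(1+\eta)^3$, $b'=b(\kappa')$ and $H=b'L'/\theta$. Apply the construction to $\varphi=\frac12L'U_{\kappa'}(b'w^2)$ in the variable $\zeta=L(w-1)$. Its Lipschitz constant is bounded by Lemma \ref{lem: potential}(i). We obtain an entire $G$ with $G(1)=1$ and
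$$|G(w)|^4\le CL^{12}(1+|w|)^{12}\exp\{L'U_{\kappa'}(b'w^2)\},\qquad w\in\mathbb C.$$
Lemma \ref{lem: potential}(ii) gives (\ref{eq: G}). By Lemma \ref{lem: potential}(i) the type is at most $L'\sqrt{\kappa'b'}\sim m\sqrt H/(1+\eta)$.

If $\kappa_0=0$, put $H=(1+\eta)^4h$, $\nu=\lceil(1+\eta)J\rceil$ and $G(w)=\mathcal J_\nu(\nu w)/\mathcal J_\nu(\nu)$, where $\mathcal J_\nu$ is the Bessel function. The type is $\nu\sim m\sqrt H/(1+\eta)$. The classical bounds $|\mathcal J_\nu(t)|\le\min\{1,|t/2|^\nu/\nu!\}$ and $\mathcal J_\nu(\nu)\asymp\nu^{-1/3}$ give the first part of (\ref{eq: G}), and also
$$|G(w)|^4e^{-\theta Hw^2}\le C\nu^{4/3}\max_{t\ge0}\,(et/2)^{4\nu}e^{-\theta Ht^2}=C\nu^{4/3}\Big(\frac{e\nu}{2\theta H}\Big)^{2\nu}.$$
By Proposition \ref{prop: curve}, $\nu/(\theta H)\asymp\sqrt{\kappa/b(\kappa)}=\kappa^{1+o(1)}$ and $2\nu\log(1/\kappa)\sim(1+\eta)L$. This proves the second part.

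\paragraph{Step 3: the upper bound for $I_m$.}
We turn $G$ into an approximate step function. Let $l=\lfloor\eta J/4\rfloor$, $\sinc t=t^{-1}\sin t$, and
$$\Psi(w)=G(w)\overline{G(\bar w)}\sinc^{2l}(w-1),\qquad S_0(w)=\frac1Z\int_0^wt\{\Psi(t)+\Psi(-t)\}\,dt,$$
where $Z=\int_{\mathbb R}|t|\Psi(t)\,dt$. For large $\theta$, both functions are entire of type at most $(2-\eta)m\sqrt H$. The function $S_0$ is even, and $0\le S_0\le1$ on $\mathbb R$. On $\mathbb R$ we have $0\le\Psi\le J^C$, so Bernstein's inequality for functions of exponential type gives $|\Psi'|\le J^C$. Since $\Psi(1)=1$, it follows that $Z\ge J^{-C}$.

For $|t|\ge1+\eta$ we have $|\sinc(t-1)|\le\min(\varrho,C/|t|)$ with a constant $\varrho<1$. Hence $|t|\Psi(t)/Z\le J^C\varrho^{2l-12}|t|^{-5}=o(1)|t|^{-5}$ there. Together with (\ref{eq: G}) this gives, uniformly in $w$,
\begin{equation}\label{eq: S0}
1-S_0(w)=o(w^{-4})\quad(w\ge1+\eta),\qquad S_0^2(w)\le\theta^{-1-\eta+o(1)}e^{\theta Hw^2}\quad(0\le w\le1).
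\end{equation}

The even function $t\mapsto S_0(t/\sqrt H)$ has type at most $(2-\eta)m$ and is bounded by one on $\mathbb R$. So it is bounded by $\exp\{(2-\eta)m|\im t|\}$ on $\mathbb C$. Its $s$th Chebyshev coefficient on $[-1,1]$ is therefore at most $2\exp\{(2-\eta)m\sinh y-sy\}$ in modulus, for every $y>0$. Take a small fixed $y$, truncate the series at degree $(2-\eta/2)m$, and put $x=t^2$. We obtain a polynomial $S$ of degree at most $(1-\eta/4)m$ with
$$S(x)=S_0(\sqrt{x/H})+O(e^{-m/C}),\qquad0\le x\le1.$$
Let $H'=(1+\eta)^2H$, and let $c$ attain $M(H')$. By (\ref{eq: scales}), (\ref{eq: S0}) and $e^{-\theta H}\le\theta^{-1-\eta}$,
$$\int_{H'}^1(x-c)^2(1-S)^2dx=o(h^3),\qquad\int_0^1S^2\theta e^{-\theta x}dx\le\theta^{-1-\eta+o(1)}.$$
Splitting the integral at $x=5H$, we deduce
$$\int_0^1(x-c)^2S^2f_1\,dx\le CH^2\theta^{-1-\eta+o(1)}+C\theta^{-5}=o(h^3).$$

By Lemma \ref{lem: reduce} there is a polynomial $g$ of degree $o(m)$ with $g=f_0+O(m^{-4})$. Then $q=(x-c)(1-S)g$ belongs to $\Pi_m$ for large $\theta$, and $q/f_0=(x-c)(1-S)+O(m^{-4})$. Since $m^{-8}=o(h^3)$,
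$$I_m\le\rho_0\int(q/f_0)^2f_0+\rho_1\int(x-c-q/f_0)^2f_1\le M(H')+o(h^3).$$
Letting $\eta\to0$ gives $\limsup I_m/M(h)\le1$.

\paragraph{Step 4: no polynomial can rise before $h$.}
We claim that if $P$ has degree at most $m'\sim m$ and
\begin{equation}\label{eq: P}
\int_0^1P^2(1+\theta e^{-\theta x})\,dx=O(h),
\end{equation}
then $P\to0$ uniformly on $[0,(1-\epsilon)h]$ for each fixed $\epsilon>0$.

By (\ref{eq: markov}), $\|P\|_\infty\le CJ$. By Lemma \ref{lem: reduce} there is a polynomial $Q$ of degree $O(\sqrt{\theta L})$ within $1/\theta$ of $(1-x)^{\lceil\theta/2\rceil}$ on $[0,1]$. Then $\theta\|PQ\|_2^2=O(h)$, and (\ref{eq: markov}) gives $\theta\|PQ\|_\infty^2=O(\theta Lh)=\theta^{o(1)}$. Since $Q\sim e^{-\theta x/2}$ uniformly on $[0,L/\theta]$, there is $L_*\le L$ with $L_*\sim L$ such that
$$P^2(x)\le e^{\theta x-L_*},\qquad0\le x\le L/\theta.$$
Put $\kappa_*=m'^2/(\theta L_*)\sim\kappa$, and let $a_*$, $b_*$ and $U$ be given by Lemma \ref{lem: potential} for $\kappa_*$. By Proposition \ref{prop: curve}, $b_*\sim b(\kappa)$. The function $F(z)=P(\sin^2\sqrt{L_*z/\theta})$ is entire. Because $P(\sin^2\phi)$ is a trigonometric polynomial of degree at most $2m'$,
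$$\log|F(z)|^2\le2\log(CJ)+4L_*\sqrt{\kappa_*}\,|\im\sqrt z|,\qquad z\in\mathbb C.$$
Also $\log|F(y)|^2\le L_*(y-1)$ for $0\le y\le1$.

Thus $\log|F|^2-L_*U$ is subharmonic and bounded above on the complement of $[0,a_*]\cup[b_*,\infty)$, and it is at most $2\log(CJ)$ at every finite boundary point. By the extended maximum principle it is at most $2\log(CJ)$ everywhere. As $\kappa_*$ is bounded, the corresponding modulus stays away from one, and Lemma \ref{lem: potential}(iii) applies for every small fixed $\epsilon$. It gives
$$|F(y)|^2\le C^2J^2\exp\big[-\tfrac4{15}\epsilon^{5/2}J\{1+o(1)\}\big]\to0,\qquad0\le y\le(1-\epsilon)b_*.$$
This range corresponds to $0\le x\le(1-\epsilon)h\{1+o(1)\}$. Since $\epsilon$ is arbitrary, the claim follows.

\paragraph{Step 5: the lower bound for $I_m$.}
Let $q$ attain (\ref{eq: Im}) with $\int q=0$. Put $c=\int(x-q/f_0)f_1$ and $r=(x-c)f_0-q\in\Pi_{m+1}$. By Step 3,
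$$I_m=\rho_0\int q^2/f_0+\rho_1\int r^2f_1/f_0^2=O(h^3).$$
Let $\Delta=h+|c|$ and $\nu=\lfloor h^{-1/2}\rfloor$, so that $\nu\le m/J=o(m)$. By (\ref{eq: fejer}), $\int(x-c)^2\chi_\nu^4\,dx=O(h\Delta^2)$. Hence $P=r\chi_\nu^2/\Delta$ satisfies (\ref{eq: P}). Step 4 and (\ref{eq: fejer}) show that $r=o(\Delta)$ uniformly on $[0,(1-\epsilon)h]$. The integral of $(x-c)^2f_0$ over this interval is of exact order $h\Delta^2$. Therefore
$$I_m\ge\rho_0\int_0^{(1-\epsilon)h}(x-c-r/f_0)^2f_0\,dx\ge\{1-o(1)\}M((1-\epsilon)h).$$
This proves (\ref{eq: goal}) for $\kappa_0<\infty$.

\paragraph{Step 6: the case $\kappa_0=\infty$.}
Fix $0<\kappa_1<\infty$. In Step 3 use the polynomial $S$ constructed for the degree $\lfloor\sqrt{\kappa_1\theta L}\rfloor=o(m)$, which does not depend on $f_0$, and the polynomial $g$ constructed for the actual degree $m$. This gives $\limsup I_m/M(b(\kappa_1)L/\theta)\le1$. Letting $\kappa_1\to\infty$ and using $I_m\ge\tilde I$ and (\ref{eq: logit}), we obtain (\ref{eq: goal}). \qed

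\subsection{Proof of Theorem \ref{thm: stairs}}
In both parts $\theta\ge m^{2+\epsilon}$ eventually, for some $\epsilon>0$. Fix an integer $N>1/\epsilon$, with $N>j$ in part (b). For $q\in\Pi_m$ write $u=q/f_0$ and $\|q\|^2=\int q^2/f_0$. Adding a multiple of $f_0$ to $q$ does not change $\var_1(x-u)$, so
\begin{equation}\label{eq: ridge}
I_m=\min_{q\in\Pi_m}\{\rho_0\|q\|^2+\rho_1\var_1(x-u)\}.
\end{equation}

\paragraph{Step 1: reduction to finitely many derivatives.}
By (\ref{eq: basic}), (\ref{eq: markov}) and Leibniz's rule, for each fixed $l$,
$$\|u^{(l)}\|_\infty\le Cm^{2l+1}\|q\|,\qquad u^{(l)}(0)=q^{(l)}(0)/f_0(0)+O(m^{2l}\|q\|).$$
The difference between $u$ and its Taylor polynomial $u_N$ of degree $N$ at zero has $L^2(f_1)$-norm at most $Cm^{2N+3}\theta^{-N-1}\|q\|=o(\|q\|)$. Replacing $u$ by $u_N$ therefore changes the objective in (\ref{eq: ridge}) by a factor $1+o(1)$, uniformly in $q$.

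Since $m/\theta\to0$, the moments of $\theta x$ under $f_1$ converge to those of the standard exponential law. The Laguerre polynomials $\mathcal L_l$ are orthonormal for that law, and $y^s/s!=\sum_{l\le s}(-1)^l\binom sl\mathcal L_l(y)$. Consequently, uniformly in $q$,
$$\var_1(x-u_N)=\{1+o(1)\}\sum_{l=1}^N\theta^{-2l}(\delta_{l1}-T_lq)^2,$$
where $\delta_{l1}$ is Kronecker's symbol and
\begin{equation}\label{eq: T}
T_lq=\sum_{s=l}^N\binom sl\theta^{l-s}u^{(s)}(0)=\frac{q^{(l)}(0)}{f_0(0)}+O\Big\{\Big(\frac1m+\frac{m^2}\theta\Big)m^{2l+1}\|q\|\Big\}.
\end{equation}
Let $\Gamma$ be the Gram matrix of $T_1,\ldots,T_N$ for the norm $\|\cdot\|_*$ dual to $\|\cdot\|$ on $\Pi_m$. Put $\Sigma=\Gamma/\rho_0+\mathrm{diag}(\theta^{2l})/\rho_1$. Solving the least squares problem gives $I_m\sim(\Sigma^{-1})_{11}$, that is,
\begin{equation}\label{eq: dual}
V_m\sim\min_{\bm c:\,c_1=1}\Big\{\frac1{\rho_0}\Big\|\sum_{l=1}^Nc_lT_l\Big\|_*^2+\frac1{\rho_1}\sum_{l=1}^Nc_l^2\theta^{2l}\Big\}.
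\end{equation}
If $m$ is bounded, the minimum is $\theta^2/\rho_1+O(1)$, which agrees with (a). So we may assume $m\to\infty$.

\paragraph{Step 2: the dual norm.}
Put $c_l=(-1)^{l-1}l!\,m^{2-2l}d_l$ and
$$Q(t)=\sum_{l=1}^Nd_lt^l,\qquad\Lambda q=m^{-3}\sum_{l=1}^Nc_lq^{(l)}(0).$$
By (\ref{eq: legendre}), $\Lambda\mathcal P_s=-m^{-1}\sqrt{2s+1}\,\{Q(s^2/m^2)+O(|\bm d|/m)\}$ for $s\le2m$. Summing squares gives a Riemann sum. Thus, if $m'\sim m$, the norm of $\Lambda$ on $(\Pi_{m'},\|\cdot\|_2)$ is $\|Q\|_2+o(|\bm d|)$.

To pass to the norm $\|\cdot\|$, let $\nu=\lceil m^{2/3}\rceil$. By (\ref{eq: basic}) and (\ref{eq: fejer}), $\chi_\nu(x)|f_0(x)-f_0(0)|\le Cm/\nu^2\to0$. Hence, for $q\in\Pi_m$,
$$f_0(0)\|q\chi_\nu\|^2\le\{1+o(1)\}\|q\|_2^2,\qquad\|q\chi_\nu\|_2^2\le\{1+o(1)\}f_0(0)\|q\|^2.$$
Markov's inequality gives $\chi_\nu^{(l)}(0)=O(\nu^{2l})=o(m^{2l})$ for $l\ge1$, so $\Lambda(q\chi_\nu)=\Lambda q+o(|\bm d|\,\|q\|)$. Comparison with $\Pi_{m-\nu}$ and $\Pi_{m+\nu}$ now shows that $\|\Lambda\|_*=\sqrt{f_0(0)}\,\|Q\|_2+o(|\bm d|)$. Since $\|Q\|_2\asymp|\bm d|$, formulas (\ref{eq: T}) and (\ref{eq: dual}) yield
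\begin{equation}\label{eq: final}
V_m\sim\frac{\theta^2}{\rho_1}+\frac{m^6}{\rho_0f_0(0)}\min_{\bm d:\,d_1=1}\Big\{\|Q\|_2^2+\sum_{l=2}^N\tau_ld_l^2\Big\},\qquad
\tau_l=\frac{\rho_0f_0(0)}{\rho_1}\Big(\frac{l!\,\theta^l}{m^{2l+1}}\Big)^2.
\end{equation}

\paragraph{Step 3: evaluation.}
The minimum in (\ref{eq: final}) lies between a positive constant and $1/3$, so the minimizers are bounded. In part (a) every $\tau_l\to\infty$, and the minimum tends to $\|t\|_2^2=v_1$.

In part (b) we have $\theta^2=o(m^6)$, $\tau_l\to0$ for $l<j$, and $\tau_l\to\infty$ for $l>j$. The minimum is therefore $\min_d\{B(d)+\tau_jd^2\}+o(1)$, where $B(d)$ is the squared distance in $L^2[0,1]$ from $t+dt^j$ to the span of $t^2,\ldots,t^{j-1}$. By M\"untz's formula, the squared distance from $t^s$ to the span of finitely many other powers $t^l$ is
$$\frac1{2s+1}\prod_l\Big(\frac{s-l}{s+l+1}\Big)^2.$$
Hence $B(0)=v_{j-1}$, $\min B=v_j$, and the coefficient of $d^2$ in the quadratic $B$ is
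$$\gamma_j=\frac1{2j+1}\binom{2j}{j-2}^{-2}.$$
It follows that $\min_d\{B(d)+\tau_jd^2\}=(v_j+\lambda_jv_{j-1})/(1+\lambda_j)$ with $\lambda_j=\tau_j/\gamma_j$. \qed

\subsection{Proof of Corollary \ref{cor}}
We may assume that Theorem \ref{thm: curve} or Theorem \ref{thm: stairs} applies to the whole sequence. In the first case, (i) and (ii) follow from Proposition \ref{prop: curve}. Both sides of (iii) fail there, because $V_m=\theta^{3+o(1)}$ and $V^\circ\asymp\theta^2$. In the second case, $\kappa\to0$ and $V_m=O(\theta^2+m^6)=o(\tilde V)$ by (\ref{eq: logit}), in agreement with (i) and (ii). Moreover $V^\circ\sim\theta^2/\rho_1$, so Theorem \ref{thm: stairs} shows that $V_m\sim V^\circ$ exactly when $m^6\ll\theta^2$. \qed

\end{document}
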